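# Convex Barycenters of Patterns and the Deformations They Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract** A barycenter extracts a common shape when, given deformed copies of a template, it returns a copy of that template. Amari, Karakida, Oizumi and Cuturi constructed a jointly convex divergence that does so for translations. We determine which deformations any jointly convex divergence can remove. For arbitrary patterns, we classify the removable groups among all groups that contain the translations and are generated by smooth flows, of finite or infinite dimension. They consist of monotone warps of single coordinates and of one-parameter scalings of blocks of coordinates, which may spiral. If the divergence is smooth up to point masses, with a positive definite metric, only translations remain. For patterns with nondegenerate covariance, much more is possible. We construct smooth, jointly convex divergences that separate shape exactly from position, size, stretch and shear. In this setting a closed affine group containing the translations is removable if and only if it has no nontrivial compact subgroup and an associated frame bundle is trivial over compact sets.

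**Keywords** Barycenter · Convex divergence · Shape preservation · Optimal transportation · Deformation group

## 1 Introduction

There are two common ways to average patterns that differ by deformations. One searches over the deformations and averages the aligned patterns. It adapts to many groups, but leads in general to a nonconvex problem; a recent transport version is studied in arXiv:2612.47780. The other minimizes a sum of convex divergences and relies on the divergence to do the aligning. The Wasserstein barycenter (Agueh and Carlier, 2011) is the main example. It recovers a template from translated and dilated copies, and more generally from the admissible families of Boissard et al. (2015), which include coordinatewise monotone warps. Bigot and Klein (2018) treat random deformations.

Entropic regularization makes this barycenter easier to compute but blurs it (Cuturi and Doucet, 2014). Amari et al. (2019) corrected the regularized cost to obtain a divergence that is convex in both arguments, separates shape from location, and recovers a template exactly from its translates. Other corrections were proposed by Janati et al. (2020) and Chizat (2023). Each of these works studies a given divergence. They leave open how much shape extraction is compatible with convexity. Could another cost or regularization handle slanted or rotated copies? Must a smooth divergence lose the exactness of the Wasserstein barycenter under dilations?

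We answer these questions for all convex divergences at once. When the divergence is continuous on arbitrary patterns, the known Wasserstein groups and their spiral variants are the only removable ones (Theorem 1). When it is smooth up to point masses, only translations are removable (Theorem 5). When the patterns have nondegenerate covariance, affine alignment can be built into any convex divergence, after an arbitrarily small perturbation, without losing joint convexity (Theorem 2). This extends shape-location separation to a group of dimension $d(d+3)/2$ (Theorem 3), whereas the affine groups allowed by Theorem 1 have dimension at most $2d$. The only remaining obstruction is topological (Theorem 4).

Several ingredients are classical. Topological obstructions to averaging go back to Eckmann (1954) and Chichilnisky and Heal (1983). Dym et al. (2024) proved related obstructions to continuous canonicalization. Normalization by moments goes back to Hu (1962). We also use the mean property of Bregman divergences (Banerjee et al., 2005), whose joint convexity was studied by Bauschke and Borwein (2001).

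## 2 Convex Divergences and Recovery of Templates

A pattern is a compactly supported probability measure on $\mathbb R^d$. We write $gp$ for the image of $p$ under a map $g$, and $m_p$, $\Sigma_p$ for its mean and covariance. Let $\mathcal P_R$ be the set of patterns supported in the closed ball of radius $R$, with the weak topology, and put

$$\mathcal N_R=\{p\in\mathcal P_R:\ \Sigma_p\succeq R^{-2}I\}.$$

A *class* is a closed convex subset of some $\mathcal P_R$, and is therefore compact. Since $\Sigma_p$ is concave in $p$, the set $\mathcal N_R$ is a class. Images with a common bound on their density and on their support all lie in one $\mathcal N_R$.

**Definition 1** A *convex divergence* on a class $\mathcal C$ is a continuous, jointly convex function $D:\mathcal C\times\mathcal C\to[0,\infty)$ that vanishes exactly on the diagonal. A *barycenter* of $p_1,\dots,p_N$, with weights $w_i\ge0$ summing to one, is a minimizer over $\mathcal C$ of

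$$F(q)=\sum_i w_iD(p_i,q).\tag{1}$$

Exchanging the arguments of $D$ turns left barycenters into right ones, so one kind suffices. The squared Wasserstein distance $W^2$ is a convex divergence. So is the transportation cost of any continuous ground cost that is zero on the diagonal and positive elsewhere.

**Definition 2** Let $G\subset G'$ be groups of homeomorphisms, and let $D$ be a convex divergence on a class containing $\mathcal C_0$. We say that $D$ *removes $G$ on $\mathcal C_0$ up to $G'$* if, for every pattern $p$ and all copies $p_i=g_ip\in\mathcal C_0$ with $g_i\in G$, every barycenter belongs to $G'p$.

In the next two lemmas, $D$ removes $G$ on $\mathcal C_0$ up to arbitrary homeomorphisms.

**Lemma 1** Copies of a finitely supported template have a unique barycenter.

*Proof* The minimizers of (1) form a convex set. The patterns on a segment between two minimizers are all supported in one finite set. This set carries only finitely many images of the template, so the segment is a point. ∎

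By compactness, a unique minimizer depends continuously on any parameter in which $F$ is jointly continuous. This gives our basic obstruction.

**Lemma 2** Let $y_1,\dots,y_n$ be distinct. Suppose that $\mathcal C_0$ contains all $n$-point patterns whose positions and masses are close to those of $u=\frac1n\sum\delta_{y_i}$. If $x_i^k\to y_i$ and $g_kx_i^k\to y_{\tau(i)}$, where $g_k\in G$ and $\tau$ is a permutation, then $\tau$ is the identity.

*Proof* Choose masses $\theta_i^k\to1/n$ that are distinct for each $k$, and put $p^k=\sum_i\theta_i^k\delta_{x_i^k}$. Let $q_{k,t}$ be the barycenter of $p^k$ and $g_kp^k$ with weights $1-t$ and $t$. It is continuous in $t$ and joins $p^k$ to $g_kp^k$.

The objectives converge to $D(u,q)$ uniformly in $(t,q)$. Hence $q_{k,t}\to u$ uniformly in $t$. Fix disjoint open balls $U_i$ around the $y_i$. For large $k$, each $q_{k,t}$ has one of its $n$ atoms in each $U_i$. The mass $q_{k,t}(U_{\tau(i)})$ is then continuous in $t$ and takes finitely many values, so it is constant. Its end values are $\theta^k_{\tau(i)}$ and $\theta_i^k$, which gives $\tau(i)=i$. ∎

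All our negative results use convexity only in the second argument. They therefore cover separately convex losses too, such as the Sinkhorn divergence.

## 3 Deformations of Arbitrary Patterns

A *deformation group* is a group of diffeomorphisms of $\mathbb R^d$ that contains the translations and is generated by flows of complete smooth vector fields. It may have infinite dimension.

**Definition 3** A *split group* is a product $G_*=\prod_jG_j$ acting on a decomposition $\mathbb R^d=\bigoplus_jE_j$ as follows. If $\dim E_j=1$, then $G_j$ consists of all increasing homeomorphisms. If $\dim E_j\ge2$, then

$$G_j=\{x\mapsto e^{tA_j}x+a:\ t\in\mathbb R,\ a\in E_j\},\tag{2}$$

where $A_j$ is a fixed matrix all of whose eigenvalues have real part $1$.

The choice $A_j=I$ gives dilations. Other choices include logarithmic spirals, whose maps are not gradients.

**Theorem 1** For a deformation group $G$, the following are equivalent.

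(a) For every $R$, some convex divergence removes $G$ on $\mathcal P_R$ up to homeomorphisms.

(b) There are no distinct points $y_1,y_2$ and sequences $x_i^k\to y_i$, $g_k\in G$, such that $g_kx_1^k\to y_2$ and $g_kx_2^k\to y_1$.

(c) $G$ is contained in a split group.

Moreover, for every split group $G_*$ and every $R$, some convex divergence removes $G_*$ on $\mathcal P_R$ up to $G_*$ itself.

The last assertion, and hence (c)⇒(a), is proved in Appendix I. Lemma 2 gives (a)⇒(b). For the remaining implication, we show that $G$ reproduces its linearization exactly on pairs of nearby points.

Let $\mathfrak g$ be the Lie algebra generated by all complete smooth fields whose flows lie in $G$. It contains the constant fields and is translation invariant. Put

$$\mathfrak h=\{X'(0):X\in\mathfrak g\},$$

where $X'$ is the Jacobian matrix. Subtracting constants and taking brackets shows that $\mathfrak h$ is a Lie algebra of matrices. By translation invariance, $X'(x)\in\mathfrak h$ for all $X\in\mathfrak g$ and all $x$.

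**Lemma 3** There is $r_0>0$ with the following property. If $Y\in\mathfrak h$ and $|e^{tY}z|<r_0$ for $0\le t\le T$, then some $g\in G$ satisfies $g(0)=0$ and $g(z)=e^{TY}z$.

*Proof* Choose $X_i\in\mathfrak g$ with $X_i(0)=0$ such that the $X_i'(0)$ form a basis of $\mathfrak h$. Then

$$X_i(z)=M_i(z)z,\qquad M_i(z)=\int_0^1X_i'(sz)\,ds\in\mathfrak h.$$

The $M_i(z)$ still form a basis when $|z|<r_0$, for $r_0$ small. With $z(t)=e^{tY}z$, write $Y=\sum c_i(t)M_i(z(t))$. The pair $(0,z(t))$ is an integral curve of $\sum c_i(t)X_i$, acting on both points simultaneously.

By the orbit theorem (Sussmann, 1973), the orbits of $G$ on pairs are immersed submanifolds. The generating fields are tangent to them, and so are their brackets. The integral curve therefore stays in one orbit. ∎

*Proof of (b)⇒(c)* We first prove the following property.

(∗) Every $Y\in\mathfrak h$ vanishes on its generalized eigenspaces for eigenvalues of real part zero.

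If (∗) fails, there are two cases. If $Y$ has a nonzero imaginary eigenvalue, some $z\ne0$ has a bounded orbit through $-z$, and we put $z_k=z$. Otherwise there is a vector $b$ with $Yb=z\ne0$ and $Yz=0$. We then put $z_k=z+b/k$, and the uniformly bounded paths

$$e^{-tY}z_k=z_k-(t/k)z,\qquad 0\le t\le2k,$$

end at $-z+b/k$. In either case, after scaling the vectors down, Lemma 3 gives $g_k\in G$ with $g_k(0)=0$ and $g_k(z_k)\to-z$. Following $g_k$ by the translation by $z$ contradicts (b).

A nonzero real semisimple Lie algebra of matrices contains a nonzero element with imaginary spectrum, in the compact part of a Cartan decomposition. By (∗) and Levi's theorem, $\mathfrak h$ is thus solvable. By Lie's theorem, $[\mathfrak h,\mathfrak h]$ consists of nilpotent matrices, so (∗) makes $\mathfrak h$ abelian.

Group its generalized weight spaces according to the real parts $\chi_j$ of the weights. This gives a real invariant decomposition $\mathbb R^d=\bigoplus E_j$. By (∗), $\chi_j(Y)=0$ implies $Y|_{E_j}=0$. Hence

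$$Y|_{E_j}=\chi_j(Y)A_j,$$

where all eigenvalues of $A_j$ have real part $1$. We take $A_j=I$ when $\chi_j=0$.

For $X\in\mathfrak g$, the Jacobian is now block diagonal. So the component $X_j$ depends only on $x_j$, and $A_j^{-1}X_j$ has Jacobian $c(x_j)I$ for a scalar function $c$. Each coordinate of $A_j^{-1}X_j$ depends only on the matching coordinate of $x_j$. If $\dim E_j\ge2$, this forces $c$ to be constant. Every generating flow therefore lies in the split group defined by the $E_j$ and $A_j$. ∎

In particular, no choice of continuous ground cost removes rotations or shears from arbitrary patterns.

## 4 Divergence Derived from a Frame

The obstruction to shears comes from patterns that collapse onto a line. We now show that it disappears on $\mathcal N_R$.

Let $H$ be a closed subgroup of $GL(d)$, and let $G_H$ consist of the maps $x\mapsto hx+a$ with $h\in H$ and $a\in\mathbb R^d$. Denote the cone of positive definite matrices by $\mathbb S$.

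**Definition 4** An *$H$-frame* on $Q\subset\mathbb S$ is a continuous map $\sigma:Q\to GL(d)$ such that

$$\sigma(\Sigma)\sigma(\Sigma)^T=\Sigma,\qquad \sigma(h\Sigma h^T)=h\,\sigma(\Sigma)\tag{3}$$

whenever $h\in H$ and both covariances lie in $Q$.

For example, the Cholesky factor is a smooth frame on all of $\mathbb S$ for the lower triangular matrices with positive diagonal.

Fix $R$ and a smooth $H$-frame on a neighborhood of the covariances of $\mathcal N_R$. The *pose* $v_p$ of a pattern is the vector of its uncentered moments of orders one and two. The poses of $\mathcal N_R$ form a compact convex set $V$. For a pose $v$ with mean $m$ and covariance $\Sigma$, put $g_v(x)=m+\sigma(\Sigma)x$. The *shape* of $p$ and its *alignment* to the pose $v$ are

$$\bar p=g_{v_p}^{-1}p,\qquad \Gamma(p,v)=g_v\bar p.\tag{4}$$

By (3), patterns in $\mathcal N_R$ that differ by an element of $G_H$ have the same shape.

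Choose $R_1\ge R$ so that the class $\mathcal C=\{q\in\mathcal P_{R_1}:v_q\in V\}$ contains $\Gamma(\mathcal N_R\times V)$. Then choose $R_2\ge R_1$ so that $\mathcal P_{R_2}$ contains $\Gamma(\mathcal C\times V)$.

For a compact convex set $Z$ in a Euclidean space, take $\beta>0$ with $64\beta|x|^2\le1$ on $Z$, and define

$$B_Z(a,b)=\phi(a)-\phi(b)-\nabla\phi(b)\cdot(a-b),\qquad \phi(x)=\tfrac12|x|^2+\tfrac\beta4|x|^4.\tag{5}$$

Like every Bregman divergence, it satisfies

$$\sum w_iB_Z(a_i,b)=\sum w_iB_Z(a_i,\hat a)+B_Z(\hat a,b),\qquad \hat a=\sum w_ia_i.\tag{6}$$

Although alignment is nonlinear, it is compatible with joint convexity. The proof is given in Appendix II.

**Theorem 2** Let $D_0$ be zero or any convex divergence on $\mathcal P_{R_2}$, and let $\varepsilon>0$. There are $K>0$ and a convex divergence $D_1$ with $|D_1-D_0|\le\varepsilon$ such that

$$D(p,q)=K\,B_V(v_p,v_q)+D_1\big(\Gamma(p,v_q),\,q\big)\tag{7}$$

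is a convex divergence on $\mathcal C$. On every finite-dimensional simplex of patterns, $D$ is smooth and its Hessian in $q$ at $q=p$ is positive definite. If $D_0=0$, then $D_1$ can be taken to be a positive series of divergences (5) between moment vectors.

For $D_0=W^2$, the second term of (7) is within $\varepsilon$ of the cost of transportation after alignment.

**Theorem 3 (Shape-Pose Separation Theorem)** Let $p_1,\dots,p_N\in\mathcal N_R$, and let $D$ be given by (7).

(i) If the $p_i$ are $G_H$-copies of one template, their unique barycenter is $\Gamma(p_1,\sum w_iv_{p_i})$.

(ii) If $D_0=0$ and $D_1$ is such a series, then for arbitrary $p_i$ every barycenter $q$ has the shape

$$\bar q=\sum w_i\bar p_i.\tag{8}$$

It does not depend on the poses of the $p_i$.

*Proof* In (i), all the $p_i$ have the same shape, so

$$F(q)=K\sum w_iB_V(v_{p_i},v_q)+D_1(\Gamma(p_1,v_q),q).$$

By (6), the first term is minimal exactly at $v_q=\sum w_iv_{p_i}$. The second vanishes exactly when $q=\Gamma(p_1,v_q)$. These conditions have a unique common solution in $\mathcal C$.

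In (ii), put $\mu=\sum w_i\Gamma(p_i,v_q)$. This pattern lies in $\mathcal C$ and has pose $v_q$. Applying (6) to each term of the series gives $F(q)=F(\mu)+D_1(\mu,q)$. Hence a barycenter satisfies $q=\mu$, which is (8). ∎

**Corollary 1** Let $G$ be the group of affine maps with lower triangular linear part and positive diagonal. For every $R$, a smooth convex divergence removes $G$ on $\mathcal N_R$ up to $G$ itself.

In the plane, this removes position, width, height and slant simultaneously.

## 5 Affine Deformations of Nondegenerate Patterns

A divergence can use far more information than two moments. Nevertheless, it cannot remove a group for which frames do not exist.

**Theorem 4** For a closed subgroup $H$ of $GL(d)$, the following are equivalent.

(a) For every $R$, some convex divergence removes $G_H$ on $\mathcal N_R$ up to invertible affine maps.

(b) Every compact subset of $\mathbb S$ has an $H$-frame.

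(c) $H$ has no nontrivial compact subgroup, and the principal $O(d)$-bundle $H\backslash GL(d)\to H\backslash\mathbb S$ is trivial over every compact set.

*Proof* The action of $H$ on $\mathbb S=GL(d)/O(d)$ is proper. It is free exactly when $H$ has no nontrivial compact subgroup, and (b) implies freeness by (3). For a free action, frames on a compact set correspond to sections of the bundle over its image. Hence (b) and (c) are equivalent.

Under (c), there is a section over a neighborhood of any compact set. It can be chosen smooth (Steenrod, 1951, §6.7). Theorem 3 then gives (a).

Now assume (a). A nontrivial compact subgroup would contain an element $h\ne I$ of finite order. Such an element permutes some affinely spanning finite set nontrivially, contradicting Lemma 2. So the action is free.

Fix a compact $Q\subset\mathbb S$. Cover its image in $H\backslash\mathbb S$ by finitely many open sets $U_j$ with continuous sections $S_j:U_j\to\mathbb S$. Take continuous $w_j\ge0$, compactly supported in $U_j$, that sum to one on this image. We regard $S_j$ and $w_j$ as $H$-invariant functions of $\Sigma$. Over $U_j$, there is a unique continuous $h_j(\Sigma)\in H$ such that

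$$\Sigma=h_jS_jh_j^T,\qquad\text{and then}\quad h_j(h\Sigma h^T)=h\,h_j(\Sigma).$$

We next build templates without symmetries. Choose pairwise distinct numbers $a_{jk}>\sqrt d$. With $e_k$ the standard basis, put

$$r_j=\frac1d\sum_{k=1}^d\frac{d\,\delta_{a_{jk}e_k}+a_{jk}^2\,\delta_{-(d/a_{jk})e_k}}{d+a_{jk}^2},\qquad p_\Sigma=\sum_jw_j\,(h_jS_j^{1/2})\,r_j.\tag{9}$$

Each $r_j$ is centered with covariance $I$. Hence $p_\Sigma$ is centered with covariance $\Sigma$, and $p_{h\Sigma h^T}=hp_\Sigma$. An affine symmetry of $p_\Sigma$ fixes the origin and preserves $x^T\Sigma^{-1}x$. This quadratic form takes different values at all the atoms, so the symmetry fixes every atom and is the identity.

The copies $h_j^{-1}p_\Sigma$, for $\Sigma\in Q$ lying over the support of $w_j$, all belong to one $\mathcal N_R$. Let $q_\Sigma$ be their barycenter with weights $w_j$, for the divergence given by (a). It is unique and continuous in $\Sigma$ by Lemma 1. It is constant on $H$-orbits, because the weighted family is.

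By (a) and the absence of symmetries, $q_\Sigma$ is the image of $p_\Sigma$ under a unique invertible affine map. Call its linear part $b_\Sigma$. These affine maps are bounded over $Q$, since the means and covariances of the $q_\Sigma$ are bounded. Uniqueness then implies continuity, and also $b_{h\Sigma h^T}h=b_\Sigma$. Therefore

$$\sigma(\Sigma)=b_\Sigma^{-1}\big(b_\Sigma\Sigma b_\Sigma^T\big)^{1/2}$$

is an $H$-frame on $Q$. ∎

**Corollary 2** A closed connected group $H$ satisfies these conditions if and only if it has no nontrivial compact subgroup.

*Proof* Such a group is contractible by the Cartan–Malcev–Iwasawa theorem. The manifold $H\backslash\mathbb S$ is then contractible, so the bundle is trivial. ∎

For disconnected groups the bundle matters. A discrete free group of matrices with positive determinants is removable, because an oriented bundle over a space homotopy equivalent to a graph is trivial.

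In contrast, lift the fundamental group of a closed oriented hyperbolic surface isomorphically to $SL(2,\mathbb R)$ (see Milnor, 1958). This group contains no nontrivial rotation. Yet a section of the bundle over the surface would give a nowhere vanishing vector field on it. Since the Euler characteristic is nonzero, the group is not removable.

## 6 Divergences That Are Smooth at Point Masses

We return to arbitrary patterns and ask what smoothness costs. Let $\mathcal E$ be the dual of $C^4$ on a closed ball supporting the class $\mathcal C$. We call a convex divergence *regular* if it extends to a $C^3$ function near $\mathcal C\times\mathcal C$ in $\mathcal E\times\mathcal E$, with

$$\partial_qD(p,p)=0,\qquad \partial_q^2D(p,p)[\xi,\xi]>0$$

for all $p\in\mathcal C$ and all nonzero $\xi\in\mathcal E$ of total mass zero. Thus $D$ defines a Riemannian metric even at point masses.

**Theorem 5** Let $G$ be a deformation group. For every $R$ some regular convex divergence removes $G$ on $\mathcal P_R$ up to homeomorphisms if and only if $G$ is the translation group.

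*Proof* A regular divergence for translations is constructed at the end of Appendix II.

Suppose that $G$ is larger and is removed by a regular $D$. Then $\mathfrak h\ne0$, and (∗) holds by Theorem 1. So some $Y\in\mathfrak h$ has a nontrivial stable subspace. Put

$$r_z=\tfrac13\delta_{2z}+\tfrac23\delta_{-z}.$$

Its moments of orders one, two and three are $0$, $2z^{\otimes2}$ and $2z^{\otimes3}$. By Lemma 3 and translations, for small $\epsilon$ there are $G$-copies $r_z,r_{z'}$ with $|z|=\epsilon$ and $0<|z'|\le\epsilon^2$.

Let $q$ be their barycenter with equal weights. It has two atoms, of masses $1/3$ and $2/3$, and both tend to $0$ with $\epsilon$. Let $\rho$ be the largest of $\epsilon$ and the norms of these atoms. Put

$$\mu=\tfrac12(r_z+r_{z'}),\qquad \xi=q-\mu.$$

Taylor's formula gives $\xi=\xi_3+O(\rho^4)$ in $\mathcal E$. Here $\xi_3$ is the distribution of order at most three, supported at $0$, that has the same moments as $\xi$ up to order three.

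We claim that $\|\xi_3\|\ge c\rho^3$. Otherwise, rescale space by $1/\rho$ and pass to a subsequence. The limits of $q$ and $\mu$ have the same first three moments. They are therefore $r_w$ and $\frac12(r_y+\delta_0)$, with $(w,y)\ne(0,0)$ and

$$w^{\otimes2}=\tfrac12y^{\otimes2},\qquad w^{\otimes3}=\tfrac12y^{\otimes3}.$$

Taking norms forces $w=y=0$, which proves the claim.

Since $\xi_3$ ranges over a fixed finite-dimensional space, for small $\epsilon$ we obtain

$$\|\xi\|\ge c\epsilon^3,\qquad \partial_q^2D(\delta_0,\delta_0)[\xi,\xi]\ge c\|\xi\|^2.$$

Both inputs are centered, so they lie within $O(\epsilon^2)$ of $\mu$ in $\mathcal E$. Expand $\partial_qD(\cdot,\mu)$ at $\mu$. The constant term vanishes and the linear terms cancel in (1), giving $\|F'(\mu)\|=O(\epsilon^4)$. By continuity of the Hessian,

$$F(q)-F(\mu)\ge c'\|\xi\|^2-C\epsilon^4\|\xi\|>0$$

for small $\epsilon$. This contradicts the minimality of $q$. ∎

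## Conclusions

We determined how far exact shape extraction by convex divergences extends beyond translations. Smoothness at point masses permits no further deformation. Continuity on arbitrary patterns permits exactly the subgroups of split groups. On nondegenerate patterns, a closed affine group containing the translations is removable exactly when it admits frames on compact sets. Its poses can then be separated from shapes by a smooth, jointly convex divergence.

Our divergences depend on the radius $R$, and we have not estimated the constant $K$ or studied algorithms. We also leave open whether one finite convex divergence can remove the triangular group on all the classes $\mathcal N_R$ at once.

## Appendix I: Construction of a divergence for a split group

Choose an inner product that makes the $E_j$ orthogonal and satisfies $\langle A_jx,x\rangle\ge|x|^2/2$. This changes the radii only by constant factors. We call the one-dimensional factors *lines* and the others *blocks*. Write $p^j$ for the marginal on $E_j$.

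On a block, let $m_j$ be the mean and $s_j^2=\int|x_j-m_j|^2dp$. If $s_j>0$, then along the flow $e^{tA_j}$ the derivative of $\log s_j$ lies in $[1/2,\|A_j\|]$. So, when $s_j(p)s_j(q)>0$, a unique $g_j\in G_j$ gives $p^j$ the mean and spread of $q^j$. This map depends continuously on $(p,q)$.

**A convex function of the poses.** We work on $\mathcal P_{R'}$, where $R'$ is chosen below. Let $\pi(p)$ collect $\int x_j\,dp$ and $\int|x_j|^2dp$ over the blocks. Let $\Phi$ be a continuous affine injection of $\mathcal P_{R'}$ into the unit ball of $\ell^2$, for instance a weighted list of all moments. The function $\eta(p)=2-|\Phi(p)|^2$ is strictly concave, with values in $[1,2]$. For $\kappa>0$, put

$$
\begin{aligned}
\Delta(p,q)={}&\sum_{\rm lines}W^2(p^j,q^j)+\sum_{\rm blocks}\Big(|m_j(p)-m_j(q)|^2+(s_j(p)-s_j(q))^2\Big)\\
&+\kappa\,\frac{|\pi(p)-\pi(q)|^2}{\eta(p)}.
\end{aligned}\tag{10}
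$$

Each summand is continuous and jointly convex. The last is a square divided by a positive concave function. The block terms are a form of the bound of Gelbrich (1990), and they are convex because

$$2\big(m_j(p)\cdot m_j(q)+s_j(p)s_j(q)\big)=\inf_{t>0,\ a}\left[\int(t|x|^2+2a\cdot x)\,dp^j+\int\frac{|y-a|^2}{t}\,dq^j\right].$$

**The contact set.** Call a coupling $(X,Y)$ of $p$ and $q$ *admissible* if it satisfies two conditions:

- On every line, $(X_j,Y_j)$ is optimal for $W^2$.
- On every block with $s_j(p)s_j(q)>0$, we have $Y_j=g_jX_j$.

Admissible couplings form a compact set. Hence so does the set $\mathcal R$ of pairs $(p,q)$ that have one. It contains all pairs of $G_*$-copies in $\mathcal P_{R'}$.

Let $\nu$ be a probability measure on $\mathcal R$ with mean $(p,q)$, and suppose that $\int\Delta\,d\nu=\Delta(p,q)$. We claim that $(p,q)\in\mathcal R$. Lift $\nu$ to a measure on admissible couplings, and let $\gamma$ be the mean coupling. Jensen's inequality is an equality for every summand of (10). In particular, $\gamma$ is optimal on every line. For the blocks there are two cases.

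If $\pi(p)=\pi(q)$, the last summand vanishes $\nu$-almost surely. Then $Y_j=X_j$ on every block, for almost every coupling and hence for $\gamma$.

If $\pi(p)\ne\pi(q)$, write $u$ for the difference of the two values of $\pi$. Equality holds throughout

$$\int\frac{|u|^2}{\eta}\,d\nu\ \ge\ \frac{|\int u\,d\nu|^2}{\int\eta\,d\nu}\ \ge\ \frac{|\int u\,d\nu|^2}{\eta(p)}.$$

The second equality makes the first pattern almost surely equal to $p$. The first then makes $u$ constant. The maps $g_j$ are thus almost surely those of $(p,q)$. In both cases $\gamma$ is admissible, which proves the claim.

For a continuous function $f$ on a compact convex set, the supremum of its continuous affine minorants at a point equals the minimum of $\int f\,d\nu$ over probability measures with that mean (Alfsen, 1971, §I.3). Apply this to $f=\Delta+\operatorname{dist}(\cdot,\mathcal R)$. By the claim, at each point outside $\mathcal R$ some continuous affine function exceeds $\Delta$, while remaining at most $\Delta$ on $\mathcal R$.

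Countably many such functions $\ell_k$ suffice for all these points. Choose $\epsilon_k>0$ with $\sum\epsilon_k\le1$, small enough for uniform convergence, and set

$$D=\Delta+\sum_k\epsilon_k(\ell_k-\Delta)_+.$$

This is a convex combination of $\Delta$ and the functions $\max(\ell_k,\Delta)$, so it is jointly convex. We have $D\ge\Delta$, with equality exactly on $\mathcal R$. If $D(p,q)=0$, an admissible coupling has $Y=X$. Thus $D$ is a convex divergence.

**Barycenters.** Let $p_i\in\mathcal P_R$ be $G_*$-copies of $p$. We first minimize $\sum w_i\Delta(p_i,q)$ freely over the line marginals and the block parameters $(m,s)$ of $q$.

On a line, write $p_i^j=T_{ij}p^j$. The unique minimizer averages the quantile functions. It is the image of $p^j$ under the increasing homeomorphism $\sum_iw_iT_{ij}$, and is supported in $[-R,R]$.

On the blocks, let $\hat m$ and $\hat s$ be the weighted averages of the input parameters. Up to a constant, the objective is

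$$|m-\hat m|^2+|s-\hat s|^2+\kappa\sum_i\frac{w_i}{\eta(p_i)}\,|\pi(p_i)-\pi|^2,\qquad \pi=(m_j,\ |m_j|^2+s_j^2)_j.$$

Take $\kappa$ small, depending only on $R$ and $d$. Every minimizer then lies within distance $1$ of $(\hat m,\hat s)$. In that region the derivative in $s_j$ is $2(s_j-\hat s_j)+\theta s_j$, with $|\theta|\le1$. Optimality over $s_j\ge0$ gives

$$\tfrac23\hat s_j\le s_j\le2\hat s_j.\tag{11}$$

So $s_j$ vanishes exactly when $p^j$ is a point mass, and every minimizer is realized by a $G_*$-copy of $p$. On each block, this copy is obtained from the input of largest spread by a translation and a map $e^{tA_j}$ with $t\le2\log2$. It therefore lies in $\mathcal P_{R'}$ for an $R'\ge R$ that depends only on $R$ and $G_*$. We fix this $R'$.

Since $D=\Delta$ on pairs of copies, the minimum of (1) equals the free minimum above. Any barycenter $q$ consequently has the optimal line marginals, satisfies (11), and has $(p_i,q)\in\mathcal R$ whenever $w_i>0$. An admissible coupling of such a pair is given on every factor by an element of $G_j$. Hence $q\in G_*p$. ∎

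## Appendix II: Proof of convexity of the aligned divergence

Let $Z$ be compact and convex. Call a smooth function $S$ near $Z\times Z$ *strong* if there are $c,C>0$ such that, for $a,b\in Z$ and all directions $(\dot a,\dot b)$,

$$|\partial_aS|\le C|a-b|,\qquad \nabla^2S[(\dot a,\dot b)]\ge c\big(|\dot a-\dot b|^2+|a-b|^2|\dot a|^2\big).\tag{12}$$

Here $\nabla^2S[\cdot]$ is the Hessian quadratic form. The factor $|a-b|^2$ cannot be dropped for a function that vanishes along the diagonal. This degeneracy is why the usual device of adding a large convex term needs care.

**Step 1: $B_Z$ is strong.** With $u=a-b$,

$$B_Z(a,b)=\int_0^1(1-t)\,J(b+tu,u)\,dt,\qquad J(x,u)=|u|^2+\beta\big(|x|^2|u|^2+2(x\cdot u)^2\big).$$

Differentiate $J$ twice along a line and discard two nonnegative terms. Using $64\beta|x|^2\le1$, we get

$$\ddot J\ \ge\ 2|\dot u|^2+2\beta|\dot x|^2|u|^2-16\beta|x||\dot x||u||\dot u|\ \ge\ |\dot u|^2+\beta|\dot x|^2|u|^2.$$

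Since $|\dot a|\le|\dot x|+|\dot u|$ and $u$ is bounded, the Hessian bound follows. The gradient bound is immediate from (5).

**Step 2: alignment.** For $k\ge2$, let $z_k(p)$ be the vector of moments of orders $0$ to $k$, and put $Z_k=z_k(\mathcal P_{R_2})$. We show that, if $S$ is strong on $Z_k$, then

$$K\,B_V(v_p,v_q)+S\big(z_k(\Gamma(p,v_q)),\,z_k(q)\big)\tag{13}$$

is jointly convex on $\mathcal C\times\mathcal C$ for all large $K$.

Move $(p,q)$ along a segment, and write

$$v=v_p,\qquad u=v_q-v_p,\qquad z=z_k(p),\qquad b=z_k(q).$$

These are affine functions of time. Affine maps of $\mathbb R^d$ act linearly on moment vectors. Hence $a=z_k(\Gamma(p,v_q))$ equals $L(v,u)z$, where the matrix $L$ is smooth and invertible, and $L(v,0)=I$. We can thus write $L=I+M(v,u)[u]$ with $M$ smooth.

Put $\omega=|\dot u|+|u||\dot v|$. By compactness,

$$|\dot L|\le C\omega,\qquad |\ddot L|\le C\omega(\omega+|\dot v|).$$

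The pose $v$ is part of $z$, and $\dot a=\dot Lz+L\dot z$. Therefore $|\dot v|\le|\dot z|\le C(|\dot a|+\omega)$, and

$$|\ddot a|=|\ddot Lz+2\dot L\dot z|\le C\omega(\omega+|\dot a|).$$

By (12) and Young's inequality,

$$\frac{d^2}{dt^2}S(a,b)\ \ge\ c|a-b|^2|\dot a|^2-C|a-b|\,\omega(\omega+|\dot a|)\ \ge\ -C'\omega^2.$$

By Step 1, the second derivative of $B_V(v_p,v_q)$ is at least $c'\omega^2$. So (13) is convex for $K\ge C'/c'$.

**Step 3: approximation of $D_0$.** The function $D_0$ is the supremum of its continuous affine minorants. Fix $\delta>0$. By polynomial approximation and compactness, there are $k_0\ge2$ and finitely many affine functions $\ell_i$ of $(z_{k_0}(p),z_{k_0}(q))$ such that

$$D_0-5\delta\le\max_i\ell_i\le D_0-\delta.$$

For large $t$, the smooth convex function $\Lambda=t^{-1}\log\sum e^{t\ell_i}$ lies between $D_0-5\delta$ and $D_0$. Take a smooth, convex, nondecreasing $\Theta\ge0$ with $x_+-\delta\le\Theta(x)\le x_+$, and put $S_0=\Theta(\Lambda)$.

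Then $|S_0-D_0|\le6\delta$. Moreover, $S_0$ is smooth, convex and nonnegative on the whole moment space, and it vanishes on the diagonal of $Z_{k_0}$. Its gradient vanishes there too. Hence $S_0+\epsilon B_{Z_{k_0}}$ is strong for every $\epsilon>0$. If $D_0=0$, we simply take $S_0=0$.

**Step 4: summation.** Define

$$D_1(p,q)=S_0\big(z_{k_0}(p),z_{k_0}(q)\big)+\sum_{k\ge k_0}\epsilon_kB_{Z_k}\big(z_k(p),z_k(q)\big).$$

Step 2 gives a constant $K_0>0$ for $S_0+\epsilon_{k_0}B_{Z_{k_0}}$, and a constant $K_k>0$ for each $B_{Z_k}$ with $k>k_0$. Choose $\delta$ and the $\epsilon_k>0$ so small that $|D_1-D_0|\le\varepsilon$ and

$$K=K_0+\sum_{k>k_0}\epsilon_kK_k<\infty.$$

We also require the $k$-th term of the series, before and after alignment, to be bounded by $2^{-k}$. We require the same of its derivatives of order at most $k$ along differences of patterns.

Then (7) is continuous, jointly convex, and smooth on simplices. Moments determine patterns, so $D_1$ vanishes only on the diagonal. If $D(p,q)=0$, then $v_p=v_q$ and $\Gamma(p,v_q)=p$, whence $p=q$.

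At $q=p$, every term has a nonnegative Hessian in $q$. A nonzero direction that changes the pose is detected by $B_V$. A nonzero direction that keeps the pose fixed is detected by some $B_{Z_k}$. This proves Theorem 2. ∎

**Translations.** Take the pose to be the mean alone, with $g_v(x)=x+v$ and $V$ the ball of radius $R$. No covariance is inverted, so the same construction applies with $\mathcal P_R$ in place of $\mathcal N_R$. The proof of Theorem 3(i) shows that it removes the translations up to translations.

For $D_0=0$, every term is now a polynomial in finitely many moments. Choose $\epsilon_k$ so that, in addition, the $k$-th term and its first three derivatives are bounded by $2^{-k}$ on the ball of radius $k$ in $\mathcal E\times\mathcal E$. The sum is then $C^3$, and its gradient vanishes on the diagonal of the class. Polynomials are dense in $C^4$, so the preceding positivity argument applies to every nonzero $\xi\in\mathcal E$ of mass zero. This divergence is regular, which completes the proof of Theorem 5. ∎
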